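# When Does Online Self-Refining Generation Converge? A Margin Criterion and a Sharp Staleness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Online self-refining generation (Xiao et al., 2025) trains a model on labeled data together with its own responses to a set of masked questions. These responses are regenerated every $K$ steps and weighted by importance ratios, which stand in for weights derived from bilevel multi-objective optimization (BMO). We ask whether this loop reaches the infimum of its own objective. We answer for a linear softmax head on normalized features, with frozen question weights and any constant step size.

With importance ratios, the answer is decided by a hard-margin support vector machine (SVM) fitted to labeled questions only. If one masked question lies inside its margin, convergence has probability zero. If all lie strictly outside, convergence has positive probability. Every convergent run has the direction of this SVM. Even when every question has a validation label, convergence fails beyond an explicit staleness threshold that does not depend on the data. With the BMO weights and at least two responses per question, the loop converges almost surely for every step size and every $K$.

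## 1 Introduction

A student who rehearses their own answers between graded exercises gains no new information. Whether rehearsal settles those answers or unsettles them depends on how much an occasional slip gets rehearsed.

The online self-refining generation of Xiao et al. [1] puts a language model in this position. It extends bilevel data selection [2] by masking the responses to some questions, sampling $G$ replacements from the model, and training on them for $K$ steps alongside the labeled data. A convergence theorem is given in [1] for offline selection, while the online method is supported by experiments.

Two response weights appear in [1]. The theory gives the BMO weights $\lambda_g\propto\pi_\theta(y_g)$. The algorithm uses the ratios $r_g=\pi_\theta(y_g)/\pi_{\rm old}(y_g)$, which Corollary 5 of [1] describes as proportional to $\lambda_g$. However, the factor $1/\pi_{\rm old}(y_g)$ depends on the response, and it is large exactly when the response is a slip. There are thus two different algorithms, and we ask of each:

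*For which data does self-refinement minimize its own objective, and what do the generated responses contribute to the limit?*

### 1.1 Related Work

**Self-training.** Training on fresh samples from the model has zero mean gradient. Huang et al. [3] note that the parameters then form a martingale, and show that expected entropy decreases under a local concavity condition. We add labeled data and sample reuse, and study convergence of individual runs. The objective below is that of entropy minimization [4]. The BMO weights coincide with those of maximum marginal likelihood [5].

**Stale samples.** Mei et al. [6] prove almost sure convergence of the on-policy gradient bandit for every constant step size. Wang et al. [7] prove convergence of reward-weighted self-training for every regeneration period, in a tabular bandit with infinitely many samples and no ratios. Huang et al. [8] analyze unclipped batch reuse when the batch is sufficiently large. Miao et al. [9] describe how reuse inflates the ratios of rare tokens. We are not aware of an earlier exact convergence criterion for a fixed number of samples and shared features.

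**Implicit bias.** On separable data, gradient descent and its stochastic version follow the SVM direction [10, 11]. Sample weights with positive limits do not change this [12]. Here the labels are generated by the iterate, and some questions have zero or negative effective weight. We borrow the residual computation of [10], a comparator argument as in [13], and the Lyapunov method for random walks [14].

### 1.2 Our contributions

**C1)** For importance ratios, we give a margin criterion for convergence to have positive probability. It is necessary and sufficient apart from the case of equality. We also identify the direction of every convergent run (Theorem 2).

**C2)** When all questions are both labeled and masked, we find the exact staleness threshold, including the critical case (Theorem 4).

**C3)** For BMO weights with $G\ge2$, we prove almost sure global convergence and identify the limit and the rate (Theorem 5).

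## 2 Preliminaries

**Notations.** We write $\sigma$ for the softmax, $e_y$ for a coordinate vector, and $x^+=\max(x,0)$. Norms and inner products of matrices are Frobenius. The symbol $\mathbb E_t$ conditions on the past at the start of round $t$, and $\Delta X=X_{t+1}-X_t$. Constants $C$ and $O(\cdot)$ may depend on the data and the algorithm, but not on $t$ or the current iterate.

**Model.** There are $n$ questions with features $h_i\in\mathbb R^p$, and $V\ge3$ possible responses. The policy is $\pi_\theta(\cdot|i)=\sigma(\theta h_i)$ with $\theta\in\mathbb R^{V\times p}$. This is the one-layer Transformer of [1] with frozen attention and one-token responses. Each question is *labeled* with a response $y_i$, or *masked*, or both.

**Assumption 1.** The features are unit vectors, and $h_i\ne\pm h_j$ for $i\neq j$. Some $\theta$ gives $y_i$ the strictly largest logit on every labeled question.

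**Online self-refining generation.** Round $t$ starts at $\theta^0=\theta_t$ and draws independent responses $Y_{i,1},\dots,Y_{i,G}\sim\pi_{\theta_t}(\cdot|i)$. It takes $K$ steps

$$\theta^{k+1}=\theta^k+\sum_i a_i^k\nabla\log\pi_{\theta^k}(y_i|i)+\sum_i c_i^k\sum_{g=1}^G w_{i,g}^k\nabla\log\pi_{\theta^k}(Y_{i,g}|i)\tag{1}$$

and sets $\theta_{t+1}=\theta^K$. The vectors $(a^k,c^k)$ are bounded, nonnegative, i.i.d. over all steps, and sampled independently of the responses. The mean $\bar a_i$ is positive exactly for labeled $i$, and the mean $\bar c_i$ exactly for masked $i$.

This covers full batches. It also covers Algorithm 1 of [1] with a fixed mask, step size $\beta$, penalty $\gamma$ and selector $\omega$. There the sampled validation question has coefficient $\beta$, and the sampled training question has coefficient $\beta\gamma\sigma_i(\omega)$.

We compare two rules:

$$\text{ratio: }\ w_{i,g}^k=\frac1G f\!\left(\frac{\pi_{\theta^k}(Y_{i,g}|i)}{\pi_{\theta^0}(Y_{i,g}|i)}\right),\qquad \text{BMO: }\ w_{i,g}^k=\frac{\pi_{\theta^k}(Y_{i,g}|i)}{\sum_{g'}\pi_{\theta^k}(Y_{i,g'}|i)}.$$

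Here $f:(0,\infty)\to(0,\infty)$ is nondecreasing and locally Lipschitz, with $f(1)=1$. The choice in [1] is $f(r)=r$. Truncated ratios and unweighted self-training ($f\equiv1$) are also included. For $G=1$ the BMO rule is the ratio rule with $f\equiv1$, so we always take $G\ge2$ for BMO.

**Objective.** Averaging the online penalty objective of [1] over the draws gives, up to positive weights on its terms,

$$J(\theta)=\mathcal L_{\rm lab}(\theta)+\sum_i\bar c_i\,H(\pi_\theta(\cdot|i)),\qquad \mathcal L_{\rm lab}(\theta)=-\sum_i\bar a_i\log\pi_\theta(y_i|i),$$

where $H$ is entropy. Scaling up a generic separator shows that $\inf J=0$. We study the event
$$S=\{J(\theta_t)\to0\}.$$

**Completions and margins.** A *completion* is a vector $\hat y\in[V]^n$ that agrees with the labels. Its *pairs* are the matrices $v_{i,y}=(e_{\hat y_i}-e_y)h_i^\top$ with $y\ne\hat y_i$. They are distinct and have squared norm $2$. For a pair $v$, put

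$$m_v=\langle\theta,v\rangle,\qquad \varepsilon_v=e^{-m_v},\qquad \varepsilon=\sum_v\varepsilon_v.$$

A completion is *separable* if the constraints $m_v\ge1$ are jointly feasible. Their minimum-norm solution is its SVM, denoted $\theta_{\hat y}$.

## 3 Self-refinement with importance ratios

We first compute the mean effect of one round, and then use it to decide convergence. All results hold under Assumption 1 and for every initialization.

### 3.1 The effective weight of a question

Let $U_i^0=0$ and $U_i^{k+1}=U_i^k+(2c_i^k/G)f(e^{U_i^k})$. Define

$$b_i=\begin{cases}K(\bar a_i+\bar c_i)-\frac G2\,\mathbb E\,U_i^K&\text{for the ratio rule},\\[2pt] K(\bar a_i+\bar c_i)&\text{for the BMO rule}.\end{cases}\tag{2}$$

**Lemma 1 (Effective weights).** *Fix a completion. One can write $\Delta\theta=\sum_v\xi_vv$ with $|\xi_v|\le C$. If $\varepsilon=\varepsilon(\theta_t)\le1$, then every pair $v$ of question $i$ satisfies*

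$$\mathbb E_t|\xi_v|\le C\varepsilon_v,\qquad \mathbb E_t\xi_v=b_i\varepsilon_v+O(\varepsilon_v\varepsilon).\tag{3}$$

*Under the ratio rule there is also $\delta>0$ such that, for masked $i$ and $\varepsilon\le\delta$,*

$$\mathbb P_t\big(\xi_v\le-2\delta,\ \ |\xi_{v'}|\le C\varepsilon\text{ for all }v'\ne v\big)\ge\delta\varepsilon_v.\tag{4}$$

The proof is in Appendix A.

**Interpretation.** A typical round draws only the dominant responses and moves the margins by order $\varepsilon$. With probability of order $\varepsilon$, a round draws a slip and lowers a margin by order one. The two contributions have the same order.

Since $f(e^{U})\ge1$ for $U\geq 0$, the ratio rule has $b_i\le K\bar a_i$, with equality when $K=1$ or $f\equiv1$. Slips therefore cancel at least the whole gain from self-training. BMO gives a slip negligible weight and keeps the gain.

### 3.2 The margin criterion

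Let $\mathcal P=\{i:b_i>0\}$, and let $\mathcal Q$ be its complement. Under the ratio rule, every question in $\mathcal P$ is labeled and every question in $\mathcal Q$ is masked. Let $\theta_{\mathcal P}$ be the SVM of the questions in $\mathcal P$, with $\theta_{\mathcal P}=0$ if $\mathcal P$ is empty.

For labeled $i$, let $\mu_i$ be entry $y_i$ of $\theta_{\mathcal P}h_i$ minus the largest other entry. For unlabeled $i$, let $\mu_i$ be the gap between the two largest entries.

**Theorem 2 (Margin criterion).** *Use the ratio rule with any $f$, $K\geq1$ and $G\geq1$.*

*(i) If $\mu_i<1$ for some $i$, then $\mathbb P(S)=0$.*

*(ii) If $\mu_i>1$ for all $i\in\mathcal Q$, then $\mathbb P(S)>0$. If $\mathcal Q$ is empty, then $\mathbb P(S)=1$.*

*(iii) Almost surely on $S$, we have $\theta_t/\|\theta_t\|\to\theta_{\mathcal P}/\|\theta_{\mathcal P}\|$.*

Part (ii) is proved in Appendix B, and parts (i) and (iii) in Appendix C.

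**Interpretation.** In the intended use, masked questions have no label. Then $\mathcal P$ is the labeled set, and the criterion does not involve $\beta$, $\gamma$, $K$, $G$ or $f$. The method can converge only if the labeled SVM already answers every masked question with full margin. When it converges, the generated responses leave no trace in the limit direction. Smaller steps, larger groups, truncation and regeneration at every step do not change this conclusion.

In particular, the criterion fails for nearly orthogonal features.

**Corollary 3.** *Suppose some masked question is unlabeled and $|\langle h_i,h_j\rangle|\le1/(3n)$ for all $i\ne j$. Then the ratio rule has $\mathbb P(S)=0$.*

### 3.3 The staleness threshold

Now suppose that every question is masked and also has a validation label. Then $S$ is the event that the validation loss tends to zero. Take $f(r)=r$ and full batches $a_i^k=a>0$, $c_i^k=c>0$. Define the mixing ratio and the staleness by

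$$\rho=\frac c{a+c},\qquad s=\frac{2Kc}G.$$

**Theorem 4 (Sharp threshold).** *Let $U^0=0$ and $U^{k+1}=U^k+(s/K)e^{U^k}$. For $K\ge2$, the equation $U^K=s/\rho$ has a unique positive solution $s_K(\rho)$, and*

$$\mathbb P(S)=\begin{cases}1,&s<s_K(\rho),\\0,&s\ge s_K(\rho).\end{cases}$$

*Moreover $s_K>s_\infty$ and $s_K\to s_\infty$ as $K\to\infty$, where $s_\infty\in(0,1)$ solves*

$$1-s=e^{-s/\rho}.$$

*If instead $K=1$ or $f\equiv1$, then $\mathbb P(S)=1$ for every $s$.*

Corollary 3 and Theorem 4 are proved in Appendix D.

The threshold does not depend on the features, on $n$ or on $V$. For $\rho=1/2$ we have $s_\infty\approx0.797$, so for small $c$ the longest admissible period is about $0.4\,G/c$. The failure is caused by the importance correction, since removing it restores convergence for every $K$.

## 4 Self-refinement with BMO weights

Under the BMO rule, every effective weight in (2) is positive. This yields global convergence, although the completion is not fixed in advance.

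**Theorem 5 (Global convergence).** *Use the BMO rule with any $G\ge2$ and $K\geq1$. Almost surely there is a separable completion $\hat y$ such that*

$$\theta_t/\log t\to\theta_{\hat y},\qquad J(\theta_t)=t^{-1+o(1)}.$$

*Each separable completion occurs with positive probability. The same holds for autoregressive responses of any fixed length, with arbitrary nonzero prefix features, provided the labeled tokens are separable.*

The proof is in Appendix B.

**Interpretation.** The generated responses now enter the limiting SVM on the same footing as the labels. Two responses per question are necessary in general, because $G=1$ falls under Theorem 2. Convergence does not certify the answers: any completion that is separable together with the labels can be selected.

## 5 Conclusions and limitations

The two weights in [1] define algorithms with different behavior. Importance ratios reach the infimum only when the labeled data already decide every masked question, and stale responses can prevent convergence even then. BMO weights reach it almost surely, using only likelihoods that the ratio rule already computes.

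**Limitations.** The features, mask, selector, penalty and step size are fixed. The ratio results concern one-token responses. Theorem 2 does not decide whether $\mathbb P(S)>0$ when $\min_{i\in\mathcal Q}\mu_i=1$, or whether the positive probability in (ii) always equals one. Failure to converge does not exclude $J$ being small most of the time.

# Supplementary Material

Throughout, $b_v=b_i$ for a pair $v$ of question $i$.

## A Proof of Lemma 1

**Step 1: boundedness.** We have $\|\nabla\log\pi_\theta(y|i)\|\le\sqrt2$. The logarithm of each ratio at step $k$ is therefore at most $\sqrt2\|\theta^k-\theta^0\|$ in absolute value. Induction on $k\le K$ bounds $\|\theta^k-\theta^0\|$ and all weights by a constant. It also bounds $\sum_gw_{i,g}^k$ away from zero. Within a round, every probability changes by at most a constant factor.

**Step 2: decomposition.** With $v_{i,\hat y_i}=0$,
$$\nabla\log\pi_\theta(y'|i)=\sum_{y\ne\hat y_i}\pi_\theta(y|i)v_{i,y}-v_{i,y'}.$$
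For $v=v_{i,y}$ we can thus take $\xi_v=\xi_v'-\xi_v''$, where

$$\xi_v'=\sum_k\Big(a_i^k+c_i^k\sum_gw_{i,g}^k\Big)\pi_{\theta^k}(y|i),\qquad \xi_v''=\sum_kc_i^k\sum_gw_{i,g}^k\mathbf 1\{Y_{i,g}=y\}.\tag{5}$$

Since $\pi_\theta(y|i)=\varepsilon_v\pi_\theta(\hat y_i|i)$, we always have $0\le\xi_v'\le C\varepsilon_v$. The term $\xi_v''$ is bounded, and it is nonzero with probability at most $G\varepsilon_v$. This proves the first bound in (3).

**Step 3: means.** Call a draw $Y_{i,g}\ne\hat y_i$ a slip. With probability $1-O(\varepsilon)$ there is none. In that case $\theta^k-\theta^0=O(\varepsilon)$, the weights of each question sum to $1+O(\varepsilon)$, and $\pi_{\theta^k}(y|i)=\varepsilon_v(1+O(\varepsilon))$. Hence
$$\mathbb E_t\xi_v'=K(\bar a_i+\bar c_i)\varepsilon_v+O(\varepsilon_v\varepsilon).$$

The event that $y$ is drawn for $i$ and a second slip also occurs has probability $O(\varepsilon_v\varepsilon)$. The event $E_v$ that one draw of $y$ for $i$ is the only slip has probability $G\varepsilon_v(1+O(\varepsilon))$.

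Under BMO, on $E_v$ another draw equals $\hat y_i$. The slip then has weight $O(\varepsilon)$, so $\mathbb E_t\xi_v''=O(\varepsilon_v\varepsilon)$.

Under the ratio rule, we claim that on $E_v$,
$$\theta^k=\theta^0-\tfrac12U_i^kv+O(\varepsilon).$$
If this holds at step $k$, then $\|v\|^2=2$ shows that the slip has ratio $e^{U_i^k}+O(\varepsilon)$. The next step is $-(c_i^k/G)f(e^{U_i^k})v+O(\varepsilon)$, which completes the induction. Thus $\xi_v''=U_i^K/2+O(\varepsilon)$ on $E_v$, and (3) follows.

Finally, $U_i^K\ge2c_i^0/G$. For masked $i$ this exceeds a positive constant with positive probability, independently of $E_v$. On $E_v$ every other coefficient is $O(\varepsilon)$. This proves (4). ∎

Bounded increments also show that, on $S$, the most likely response to each question is eventually constant. Therefore $S$ is the finite union over completions of the events $S_{\hat y}=\{\varepsilon(\theta_t)\to0\}$.

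## B Convergence with positive effective weights

### B.1 Auxiliary lemmas

In Lemmas 6 and 7, fix a separable completion and write $\theta^*=\theta_{\hat y}$.

**Lemma 6 (Local convergence).** *Suppose that all $b_v>0$, and that a process satisfies*
$$\mathbb E_t\Delta\theta=\sum_vb_v\varepsilon_vv+O(\varepsilon^2),\qquad \mathbb E_t\|\Delta\theta\|^2\le C\varepsilon\tag{6}$$
*whenever $\varepsilon\le1$. There is $\varepsilon_0>0$ such that $\varepsilon(\theta_0)\le\varepsilon_0$ implies $\theta_t/\log t\to\theta^*$ with probability at least $1/2$.*

*Proof.* Put $\varepsilon_0=1/T$ with $T$ large.

**Step 1: a reference path.** Let $F=\sum_vb_v\varepsilon_v$, $u_0=\theta_0$ and $u_{t+1}=u_t-\nabla F(u_t)$. We have $F/\|\theta^*\|\le\|\nabla F\|\le CF$ and $\|\nabla^2F\|\le CF$. For large $T$ this gives $F(u_{t+1})\le F(u_t)-F(u_t)^2/C$. Hence $F(u_t)\le C/(t+T)$, with $C$ independent of $T$.

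The optimality conditions give $\theta^*=\sum_v\alpha_vv$, where $\alpha_v\ge0$ and $\alpha_v=0$ unless $\langle\theta^*,v\rangle=1$. Put $H_t=\sum_{j=1}^t1/j$ and $z_t=u_t-H_t\theta^*$. Then

$$\Delta z=\frac1{t+1}\sum_v\big(b_vq_ve^{-\langle z_t,v\rangle}-\alpha_v\big)v,\qquad q_v=(t+1)e^{-H_t\langle\theta^*,v\rangle}.$$

Here $q_v\le1$, and $q_v\ge1/e$ if $\alpha_v>0$. So $x(b_vq_ve^{-x}-\alpha_v)$ is bounded above uniformly in $x$ and $t$. Since also $\|\Delta z\|\le C/(t+1)$, we get $\Delta\|z\|^2\le C/(t+1)$. Thus $u_t/\log t\to\theta^*$.

**Step 2: tracking.** Let $\ell_t=\log(t+T)$, and let $\tau$ be the first $t$ with $\|\theta_t-u_t\|>\ell_t^{3/4}$. For $t<\tau$ and large $T$, we have $\varepsilon(\theta_t)\le(t+T)^{-3/4}$. With $x_v=\langle\theta_t-u_t,v\rangle$, condition (6) gives

$$\mathbb E_t\Delta\|\theta-u\|^2\le\sum_v\varepsilon_v(u_t)\big[2b_vx_v(e^{-x_v}-1)+Ce^{-x_v}\big]+\frac C{t+T}\le\frac{C_1}{t+T},$$

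because the bracket is bounded above on $\mathbb R$. Therefore

$$\frac{\|\theta_t-u_t\|^2}{\ell_t^{3/2}}+\sum_{j\ge t}\frac{C_1}{(j+T)\ell_j^{3/2}},$$

stopped at $\tau$, is a nonnegative supermartingale. It starts at $O((\log T)^{-1/2})$ and exceeds $1$ at $\tau$. So $\mathbb P(\tau<\infty)\le1/2$ for large $T$. ∎

**Lemma 7 (Reaching a completion).** *For every $L$ and $\varepsilon_0>0$ there is $q>0$ with the following property. Under either rule, if $\varepsilon(\theta_0)\le L$, then the process reaches $\{\varepsilon\le\varepsilon_0\}$ with probability at least $q$.*

*Proof.* Constants here may depend on $L$. Consider the *forced* process, in which every draw is set to $\hat y_i$. Write $p_v=\pi_{\theta_t}(y|i)$ for $v=v_{i,y}$. By (5), $0\le\xi_v\le Cp_v\le Ce^{-m_v}$ and $\mathbb E_t\xi_v\ge p_v/C$.

Take $M\ge3$ and $\bar u=\theta_0+\theta^*\log M$. All margins of $\bar u$ are at least $\log M-\log L$, so

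$$\Delta\|\theta-\bar u\|^2+\sum_v\xi_v\le\sum_v\xi_v\,(2m_v-2\log M+C)\le C/M.$$

The last step uses $\sup_me^{-m}(m-x)^+\le e^{-x}$. Summing and taking expectations gives
$$\sum_{t<M}\mathbb E\sum_vp_v\le C\log^2M.$$

While $\varepsilon>\varepsilon_0$, the sum $\sum_vp_v$ is bounded below by a positive constant. For a large fixed $M$, the forced process therefore reaches $\{\varepsilon\le\varepsilon_0\}$ within $M$ rounds with probability at least $1/2$.

In these rounds $\theta$ moves by at most $CM$. Given all the coefficients $(a^k,c^k)$, the true process thus makes the forced draws with probability bounded below by a positive constant. ∎

**Lemma 8 (Recurrence).** *There is $L$ such that, almost surely under either rule, infinitely many $\theta_t$ satisfy $\varepsilon(\theta_t)\le L$ for some separable completion.*

*Proof.* By concavity, $\langle\theta,\nabla\log\pi_\theta(y|i)\rangle\le\log\pi_\theta(y|i)+\log V$. Insert this in (1), and use the bounded steps and weights, to get

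$$\mathbb E_t\Delta\|\theta\|^2\le C-2K\mathcal L_{\rm lab}(\theta_t).$$

The nonnegative process $\|\theta_t\|^2$ thus has drift at most $-1$ outside a set $\{\mathcal L_{\rm lab}\le C_0\}$. It hits that set in finite expected time from every point, and hence infinitely often.

On that set all labeled margins are at least $-C$. Add a fixed multiple of a separator of the labeled data, and then a small perturbation to break ties. This gives $\theta'$ with $\|\theta'-\theta_t\|\le C$ whose top responses are unique and agree with the labels. They form a separable completion, and its margins at $\theta_t$ are at least $-C$. ∎

### B.2 Proof of Theorem 5

Lemma 1 gives (6) with all $b_v>0$. By Lemmas 6 and 7 and the strong Markov property, each separable completion satisfies $\theta_t/\log t\to\theta_{\hat y}$ with positive probability.

Let $E$ be the event that this happens for some separable completion. It is invariant under time shifts. Since there are finitely many completions, Lemma 8 shows that $\mathbb P_t(E)$ exceeds a fixed positive constant infinitely often. By Lévy's zero–one law $\mathbb P_t(E)\to\mathbf 1_E$, so $\mathbb P(E)=1$.

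The smallest margin of $\theta_{\hat y}$ is $1$, so $\varepsilon(\theta_t)=t^{-1+o(1)}$. For small $\varepsilon$ we have $\varepsilon/C\le J\le C\varepsilon\log(1/\varepsilon)$, which gives the rate.

**Longer responses.** Take one pair for each question, each position in $\hat y_i$ and each wrong token, using the feature of the corresponding prefix of $\hat y_i$. Steps are again bounded. There are three cases for a round:

- There is no slip, with probability $1-O(\varepsilon)$. The conditional mean increment is $\sum_vb_v\varepsilon_vv+O(\varepsilon^2)$, and the increment is $O(\varepsilon)$.
- There is one slip, with probability $O(\varepsilon)$. It has weight $O(\varepsilon)$, so the increment is still $O(\varepsilon)$.
- There are more slips, with probability $O(\varepsilon^2)$.

So (6) holds. Lemmas 6–8 use neither equal norms nor distinctness of the pairs. Their proofs apply with $p_v$ the conditional token probability, $V$ the number of responses, and top responses found by greedy decoding. ∎

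### B.3 Proof of Theorem 2(ii)

If $\mathcal Q$ is empty, all $b_v$ are positive, and the argument of Appendix B.2 gives $\mathbb P(S)=1$.

Otherwise, let $\hat y$ consist of the top responses of $\theta_{\mathcal P}$. By hypothesis it is a completion whose constraints $\theta_{\mathcal P}$ satisfies, so $\theta_{\hat y}=\theta_{\mathcal P}$.

Modify the process by setting every draw for $i\in\mathcal Q$ to $\hat y_i$. Then $\xi_v''=0$ on $\mathcal Q$, and Appendix A gives (6) with $b_i$ replaced there by $K(\bar a_i+\bar c_i)>0$. The proof of Lemma 7 applies unchanged. With positive probability, the modified process therefore has $\theta_t/\log t\to\theta_{\mathcal P}$.

On this event, $1-\pi_{\theta_t}(\hat y_i|i)=t^{-\mu_i+o(1)}$ is summable for each $i\in\mathcal Q$. Couple the two processes by sharing all randomness except that of the draws on $\mathcal Q$. Given the modified path, the true process makes the same draws forever with probability
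$$\prod_t\prod_{i\in\mathcal Q}\pi_{\theta_t}(\hat y_i|i)^G>0.\qquad∎$$

## C Proof of Theorem 2(i) and (iii)

Fix a completion, and write $v\in\mathcal P$ or $v\in\mathcal Q$ according to the question of $v$. A pair in $\mathcal Q$ can make long excursions in which it has the smallest margin. We remove these excursions with a projection and a change of clock. We then show that, on $S_{\hat y}$, only $\mathcal P$ matters in the remaining time.

### C.1 Depth, clock and projection

For distinct pairs, $\kappa\le2-\langle v,v'\rangle\le4$ for some $\kappa>0$. Define the *depth* of $v\in\mathcal Q$ by

$$d_v(\theta)=\min_{v'\ne v}\frac{m_{v'}-m_v}{2-\langle v,v'\rangle}.$$

It is Lipschitz, it satisfies $d_v(\theta+xv)=d_v(\theta)-x$, and it is positive for at most one $v$. Let $B$ bound all $|\Delta d_v|$ and $|\xi_v|$. With $\varepsilon_{-v}=\varepsilon-\varepsilon_v$, the definition gives

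$$\begin{aligned}d_v\ge0:&\quad e^{-4d_v}\le\varepsilon_{-v}/\varepsilon_v\le Ce^{-\kappa d_v},\\ d_v\le0:&\quad e^{-\kappa d_v}\le\varepsilon_{-v}/\varepsilon_v\le Ce^{-4d_v}.\end{aligned}\tag{7}$$

Let $D_t=\max_{v\in\mathcal Q}d_v(\theta_t)$, with $D_t=-\infty$ if $\mathcal Q$ is empty. Put $\zeta_t=\varepsilon_{-v}(\theta_t)$ if some $d_v>0$, and $\zeta_t=\varepsilon(\theta_t)$ otherwise. The clock and the projection are

$$\Gamma_t=1+\sum_{j<t}\zeta_j,\qquad \tilde\theta=\theta+\sum_{v\in\mathcal Q}d_v^+\,v.$$

We use two standard martingale facts.

**(M1)** If $M$ is a martingale with $\mathbb E_t(\Delta M)^2\le C\zeta_t$, then almost surely $M_t/\Gamma_t$ is bounded, and it tends to zero if $\Gamma_t\to\infty$. Indeed, $\sum_t\zeta_t/\Gamma_{t+1}^2\le1$, so $\sum_t\Delta M/\Gamma_{t+1}$ is bounded in $L^2$ and converges. Summation by parts gives the claim.

**(M2)** A martingale with bounded increments converges almost surely on the event that it is bounded above [15, Theorem 4.3.1]. By Doob's decomposition, the same holds for a submartingale with bounded increments, and its conditional drifts are summable on that event.

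We apply these facts after discarding the increments of rounds in which $\varepsilon$ exceeds a fixed threshold. On $S_{\hat y}$ this changes only finitely many terms.

**Lemma 9 (The clock controls the projection).** *If $\varepsilon\le1$, then $\mathbb E_t\|\Delta\tilde\theta\|\le C\zeta_t$. Almost surely on $S_{\hat y}$, we have $\Gamma_t\to\infty$, and $D_t^+/\Gamma_t$ is bounded.*

*Proof.* The map $\theta\mapsto\tilde\theta$ is Lipschitz. If some $d_v>B$, then adding $\xi_vv$ to $\theta$ leaves $\tilde\theta$ unchanged, so $\|\Delta\tilde\theta\|\le C\sum_{v'\ne v}|\xi_{v'}|$. Otherwise (7) gives $\varepsilon\le C\zeta_t$. In both cases (3) proves the first claim.

Apply (M1) to the centered sums of $\|\Delta\tilde\theta\|$. It shows that $\|\tilde\theta_t\|/\Gamma_t$ is bounded on $S_{\hat y}$. The smallest margin of $\tilde\theta_t$ equals that of $\theta_t$ plus $2D_t^+$, and it is at most $\sqrt2\|\tilde\theta_t\|$. The smallest margin of $\theta_t$ tends to infinity, so the remaining claims follow. ∎

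### C.2 A submartingale built from the depth

Let $\varphi(d)=e^{-\kappa d/2}+e^{-4d}$ and
$$\psi(d)=\int_{-\infty}^de^{-\Lambda\varphi(x)}\,dx,$$
with $\Lambda$ chosen below. The function $\psi$ is convex, $0<\psi'<1$, and $\psi(d)-d^+$ is bounded. Define

$$X=\sum_{v\in\mathcal Q}\Big[\psi(d_v)+\min(1,d_v^+)\sqrt{\varepsilon_v}\Big],\qquad \nu=\sum_{v\in\mathcal Q}\varepsilon_v\,\varphi(d_v)\,\psi'(d_v).$$

The partial sums of $\nu_t$ play the role of local time in Tanaka's formula. The square-root term absorbs the error in (3), which matters when $b_v=0$.

**Lemma 10 (Drift of the depth).** *There are $\Lambda$ and $\varepsilon_1\in(0,1]$ such that $\mathbb E_t\Delta X\ge\nu_t$ whenever $\varepsilon\le\varepsilon_1$.*

*Proof.* Fix $v\in\mathcal Q$ and write $d=d_v$. Up to errors of size $C\sum_{v'\ne v}|\xi_{v'}|$, we have $\Delta d=-\xi_v$ and $\Delta m_v=2\xi_v$. Since $b_v\le0$, (3) gives

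$$\mathbb E_t\Delta d\ge-C(\varepsilon_v^2+\varepsilon_{-v}),\qquad \mathbb E_t\Delta m_v\le C(\varepsilon_v^2+\varepsilon_{-v}).\tag{8}$$

By (4), for small $\varepsilon$ the event $\{\Delta d\ge\delta,\ \Delta m_v\le-\delta\}$ has probability at least $\delta\varepsilon_v$.

**Step 1: the main term.** The remainder $\Delta\psi-\psi'(d)\Delta d$ is nonnegative by convexity. When $\Delta d\ge\delta$, it is at least

$$\tfrac\delta2\big[\psi'(d+\tfrac\delta2)-\psi'(d)\big]\ge\tfrac\delta2(1-e^{-\kappa\delta/4})\,\Lambda\,\varphi(d)\,\psi'(d).$$

By (7), $\varepsilon_{-v}\le C\varepsilon_v\varphi(d)$. The constants in (7) and (8) do not depend on $\Lambda$. We can therefore fix $\Lambda$ so large that

$$\mathbb E_t\Delta\psi(d)\ge\varepsilon_v\psi'(d)\big[3\varphi(d)-C\varepsilon_v\big].\tag{9}$$

**Step 2: the correction.** Write $R_v=\min(1,d^+)\sqrt{\varepsilon_v}$, and take a large constant $d_0\ge B+1$.

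If $d>d_0$, then $R_v=e^{-m_v/2}$ both before and after the round. Convexity, the jump event, (7) and (8) give, for some $\delta'>0$,
$$\mathbb E_t\Delta R_v\ge\varepsilon_v^{3/2}\big[\delta'-C\varepsilon_v-Ce^{-\kappa d_0}\big]\ge\tfrac{\delta'}2\varepsilon_v^{3/2}.$$
For small $\varepsilon$ this covers the term $-C\varepsilon_v^2\psi'(d)$ in (9).

If $d\le d_0$, then $C\varepsilon_v\le\varphi(d_0)\le\varphi(d)$ for small $\varepsilon$. The right side of (9) is then at least $2\varepsilon_v\varphi(d)\psi'(d)$. For $d\le0$ we have $\Delta R_v\ge0$. For $0<d\le d_0$ and small $\varepsilon$,
$$\mathbb E_t|\Delta R_v|\le C\sqrt{\varepsilon_v}\,\varepsilon\le C\varepsilon_v^{3/2}\le\varepsilon_v\varphi(d)\psi'(d).$$

In every case, the term of $X$ indexed by $v$ has drift at least $\varepsilon_v\varphi(d)\psi'(d)$. Summing over $v$ finishes the proof. ∎

**Lemma 11 (The pairs in $\mathcal Q$ take negligible time).** *Almost surely on $S_{\hat y}$, we have $D_t^+=o(\Gamma_t)$ and, for every $L\ge0$,*

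$$\sum_{j<t}\zeta_j\,\mathbf 1\{D_j\ge-L\}=o(\Gamma_t).\tag{10}$$

*Proof.* From (7), and from $de^{-\kappa d}\le Ce^{-\kappa d/2}$ for $d\ge0$, we get

$$\zeta_t\mathbf 1\{D_t\ge-L\}\le C_L\nu_t,\qquad D_t^+\zeta_t\le C_2\nu_t.\tag{11}$$

For $\varepsilon\le1$ we have $|X_t-D_t^+|\le C_3$, and $|\Delta X|$, $\nu_t$ and $\zeta_t$ are bounded. Put $Z_t=(X_t-C_3)/\Gamma_t$. Then

$$\Delta Z=\frac{\Delta X}{\Gamma_{t+1}}-\frac{(X_t-C_3)\zeta_t}{\Gamma_t\Gamma_{t+1}},$$

and $\Gamma_{t+1}$ is known at time $t$. Consider the rounds with $\varepsilon\le\varepsilon_1$ and $\Gamma_t\ge2C_2$. In these rounds, Lemma 10 and (11) show that $\Delta Z$ is bounded and
$$\mathbb E_t\Delta Z\ge\frac{\nu_t}{2\Gamma_{t+1}}.$$

By Lemma 9, on $S_{\hat y}$ all but finitely many rounds are of this kind, and $Z_t$ is bounded. Apply (M2) to the sum of $\Delta Z$ over these rounds. It follows that $Z_t$ converges and $\sum_t\nu_t/\Gamma_{t+1}<\infty$. Kronecker's lemma gives $\sum_{j<t}\nu_j=o(\Gamma_t)$, and (11) then gives (10).

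Since $\sum_{j<t}\zeta_j=\Gamma_t-1$, (10) forces $D_t<0$ infinitely often. Along those times $Z_t\to0$. Hence $Z_t\to0$ along all times, and $D_t^+=o(\Gamma_t)$. ∎

### C.3 Alignment with the SVM

Suppose that $\mathbb P(S_{\hat y})>0$. When $D_t<0$, the smallest margin belongs to a pair in $\mathcal P$. This happens infinitely often on $S_{\hat y}$, so $\mathcal P$ is nonempty. Let $b=\min_{v\in\mathcal P}b_v>0$.

Let $\Pi$ be the orthogonal projection onto $\theta_{\mathcal P}^\perp$. Then $\Pi\theta=\theta-\bar m\,\theta_{\mathcal P}$, where $\bar m=\langle\theta,\theta_{\mathcal P}\rangle/\|\theta_{\mathcal P}\|^2$. The optimality conditions give $\theta_{\mathcal P}=\sum_{v\in\mathcal P}\alpha_vv$ with $\alpha_v\ge0$ and $\sum_v\alpha_v=\|\theta_{\mathcal P}\|^2$. Thus $\bar m$ is an average of margins, and $\bar m\ge m:=\min_vm_v$.

If $\varepsilon\le1$, then $m\ge0$, and every $v\in\mathcal P$ satisfies

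$$\varepsilon_v\langle\Pi\theta,v\rangle=\varepsilon_v\big(m_v-\bar m\langle\theta_{\mathcal P},v\rangle\big)\le e^{-m_v}(m_v-m)\le\varepsilon.\tag{12}$$

Fix an integer $A\ge1$ and define
$$W(\theta)=A\sqrt{R^2+\|\Pi\theta\|^2}-\langle\theta,\theta_{\mathcal P}\rangle.$$
Its gradient has norm at most $CA$, and its Hessian has operator norm at most $A/R$.

Consider a round with $D_t<-L$, where $L\ge B$. Then $\tilde\theta=\theta$ before and after the round, and $\zeta_t=\varepsilon$. By (7), $\varepsilon_v\le e^{-\kappa L}\varepsilon$ for all $v\in\mathcal Q$. Taylor's formula, (3) and (12) yield

$$\mathbb E_t\Delta W(\tilde\theta)\le-b\varepsilon+CA\big(e^{-\kappa L}+R^{-1}+\varepsilon\big)\varepsilon\le-\tfrac b2\zeta_t,$$

once $L$ and $R$ are large and $\varepsilon$ is small, depending on $A$.

In the other rounds with $\varepsilon\le1$, Lemma 9 bounds the drift by $CA\zeta_t$. By (10), these drifts sum to $o(\Gamma_t)$. The martingale part is $o(\Gamma_t)$ by (M1). Hence, almost surely on $S_{\hat y}$,

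$$W(\tilde\theta_t)\le-\big(\tfrac b2-o(1)\big)\Gamma_t.$$

Eventually, therefore, $\langle\tilde\theta_t,\theta_{\mathcal P}\rangle\ge b\Gamma_t/4$ and $A\|\Pi\tilde\theta_t\|\le\langle\tilde\theta_t,\theta_{\mathcal P}\rangle$. Since $A$ is arbitrary, $\tilde\theta_t$ converges in direction to $\theta_{\mathcal P}$. So does $\theta_t$, because $\|\theta_t-\tilde\theta_t\|=\sqrt2D_t^+=o(\Gamma_t)$. This proves (iii).

At infinitely many times, the smallest margin of $\theta_t$ belongs to $\mathcal P$. Dividing by $\|\theta_t\|$ and passing to the limit along these times gives
$$\min_v\langle\theta_{\mathcal P},v\rangle=\min_{v\in\mathcal P}\langle\theta_{\mathcal P},v\rangle=1.$$
Thus $\mathbb P(S_{\hat y})>0$ implies $\mu_i\ge1$ for every $i$. Since $S$ is the finite union of the events $S_{\hat y}$, this proves (i). ∎

## D Proofs of Corollary 3 and Theorem 4

### D.1 Proof of Corollary 3

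Let $j$ be masked and unlabeled, so that $j\notin\mathcal P$. If $\mathcal P$ is empty, then $\mu_j=0$.

Otherwise, the Gram matrix of $\{h_i:i\in\mathcal P\}$ has smallest eigenvalue at least $2/3$. The minimum-norm solution of $\theta h_i=e_{y_i}$ for $i\in\mathcal P$ is feasible for the SVM, so $\|\theta_{\mathcal P}\|^2\le3n/2$. The rows of $\theta_{\mathcal P}$ lie in the span of these features. The projection of $h_j$ onto that span has squared norm at most $\frac32n(3n)^{-2}=1/(6n)$. Hence $\|\theta_{\mathcal P}h_j\|\le1/2$, and $\mu_j\le\sqrt2/2$.

In both cases $\mu_j<1$, and Theorem 2(i) applies. ∎

### D.2 Proof of Theorem 4

By (2), every question has the same effective weight $b=\frac G2(s/\rho-U^K)$. If $b>0$, then $\mathcal Q$ is empty, and Theorem 2(ii) gives $\mathbb P(S)=1$. If $b\le0$, then $\theta_{\mathcal P}=0$, and Theorem 2(i) gives $\mathbb P(S)=0$. For $K=1$ or $f\equiv1$, formula (2) gives $b=Ka>0$.

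For $K\ge2$, the quantity $U^K/s=\frac1K\sum_{k<K}e^{U^k}$ is continuous and strictly increasing in $s$, with limits $1$ and $\infty$. It therefore crosses $1/\rho>1$ exactly once. The same is true of $-\log(1-s)/s$ on $(0,1)$, which defines $s_\infty$.

For $s<1$, the bounds $1-x<e^{-x}\le1-x+x^2/2$ for $x>0$ give

$$e^{-U^k}-\frac sK<e^{-U^{k+1}}\le e^{-U^k}-\frac sK+\frac{s^2e^{U^k}}{2K^2}.$$

The left inequality implies $e^{U^k}<1/(1-s)$ for $k\le K$. Summing both inequalities,

$$1-s<e^{-U^K}\le1-s+\frac{s^2}{2K(1-s)}.$$

At $s=s_\infty$, the lower bound gives $U^K<s/\rho$, so $s_K>s_\infty$. For fixed $s\in(s_\infty,1)$, we get $U^K\to-\log(1-s)>s/\rho$, so $s_K<s$ for all large $K$. Hence $s_K\to s_\infty$. ∎
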